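# Budgeted Multiple-Expert Deferral with a Second Opinion

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a router to choose among costly experts requires querying those experts. The budgeted deferral algorithm of DeSalvo, Mohri, Mohri and Zhong (2025) queries at most one expert per training example. We ask what this restriction costs, and show that it can greatly increase the total number of queries.

Consider $K$ experts and $N$ candidate routers. Let $U$ be the probability that the best router's choice is not the only correct expert. Let $A$ be the expected number of correct experts, counted only when that choice is wrong. With one query per example, the minimax number of queries for excess deferral loss $\epsilon$ is of order $KU^2\log N/\epsilon^2$, even when $A=0$. With two, it is of order $(AU/\epsilon^2+KU/\epsilon)\log N$, and allowing more than two does not improve this rate. For $N\ge K^3$ and $\epsilon\le U/8$, the upper and lower bounds match up to universal constants and an additive $O(\log N/\epsilon)$. The algorithm is simple: it compares two random experts and moves a fixed amount of weight from the loser to the winner.

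## 1 Introduction

A deferral system sends each input to one of several experts, such as specialists or large pre-trained models. Standard training methods evaluate every expert on every example, which can be the dominant expense. DeSalvo et al. (2025) introduced *budgeted deferral*, where labeled examples are free and only expert queries are counted. They emphasize that their algorithm needs at most one query per example.

Is this a good way to spend the budget? Experts often fail on the same hard inputs. A single wrong answer does not reveal whether the expert was a poor choice or the input defeats everyone. A second answer on the same example helps to tell these cases apart. How much can it save, and does a third answer save more?

**Contributions.** We answer these questions for the deferral loss itself, with no assumption that the router class is well specified. Theorem 5 gives the following minimax numbers of queries.

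| Queries allowed per example | In general | When $A=0$ |
|---|---|---|
| one | $KU^2\log N/\epsilon^2$ | $KU^2\log N/\epsilon^2$ |
| two or more | $(AU/\epsilon^2+KU/\epsilon)\log N$ | $KU\log N/\epsilon$ |

The upper bounds carry an additive $O(\log N/\epsilon)$, which is absorbed whenever $KU\ge1$ or $AU\ge\epsilon$. Section 3 presents the algorithm, Section 4 its generalization bound, and Section 5 the upper and lower bounds on label complexity.

**Novelty.** With two queries per example, the leading term has no explicit dependence on the number of experts. It also involves no disagreement coefficient or slope asymmetry. Shared failures and shared successes contribute nothing to $A$, so $A$ can be small even when most experts are usually correct. Our lower bound shows that no method using one query per example, and hence no contextual bandit algorithm, has this guarantee.

**Related Work.** The bounds of DeSalvo et al. (2025) concern a surrogate loss, so they are not directly comparable with ours. For the loss studied here, three results are closest. Write $L^*$ for the best-in-class loss.

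- Hanneke (2025) proved that agnostic binary active learning has leading term $(L^*)^2d/\epsilon^2$ for VC dimension $d$. Binary classification is the case $K=2$, $A=U=L^*$ of our setting.
- Erez et al. (2026) obtain $\widetilde O((s/\epsilon^2+K/\epsilon)\log N)$ when at most $s$ experts are correct on each example.
- The first-order regret bound of Allen-Zhu, Bubeck and Li (2018) gives a leading term $\widetilde O(KL^*\log N/\epsilon^2)$.

Since $A\le\min\{s,K\}L^*$ and $U\le1$, our leading term is at most each of the last two. It can vanish while both are of order $K\log N/\epsilon^2$. Appendix A discusses further work and the origins of our techniques.

## 2 Two-stage expert deferral framework

There are $K\ge2$ fixed experts. Examples $(x,y,\mathbf c)$ are drawn i.i.d. from a distribution $\mathcal D$. The cost $c_k\in\{0,1\}$ equals $1$ when expert $k$ is wrong, and costs may be arbitrarily dependent. A router is a map $r:\mathcal X\to[K]$. A randomized router $\pi$ maps each input to a distribution on $[K]$. Their expected deferral losses are

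$$L(r)=\mathbb E[c_{r(x)}],\qquad L(\pi)=\mathbb E\langle\pi(x),\mathbf c\rangle .$$

The learner is given a class $\mathcal R$ of at most $N$ routers. It observes a stream of pairs $(x,y)$ for free and may adaptively query up to $B$ costs on each. It eventually stops and returns a randomized router. Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\Lambda=\log(N/\delta)$.

**Definition 1 (Rescue Number and Ambiguity).** For a router $r$, let

$$A(r)=\mathbb E\Big[c_{r(x)}\sum_{k=1}^K(1-c_k)\Big],\qquad U(r)=\mathbb P\big[\{k:c_k=0\}\ne\{r(x)\}\big].$$

We always have $L(r)\le U(r)$ and $A(r)\le(K-1)L(r)$. Moreover, $A(r)=0$ exactly when $r$ picks a correct expert whenever one exists.

**Definition 2 (Minimax Label Complexity).** Fix $K,N,\epsilon,\delta,A,U$. Call $\mathcal D$ *admissible* if some minimizer $r^*$ of $L$ over $\mathcal R$ has $A(r^*)\le A$ and $U(r^*)\le U$. Let $Q_B$ be the infimum of all $Q$ with the following property. For every $\mathcal R$, some learner using at most $B$ queries per example satisfies, on every admissible $\mathcal D$:

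- it makes at most $Q$ queries in expectation;
- it returns $\pi$ with $L(\pi)\le L(r^*)+\epsilon$ with probability at least $1-\delta$.

## 3 Budgeted deferral algorithm

The algorithm maintains a probability vector $w_t$ on $\mathcal R$, initially uniform. Fix a step size $0<\gamma\le1/(8K)$ and set $\eta=\gamma/(1+K\gamma)$. For an input $x$, let $p_k=\sum_{r:r(x)=k}w_t(r)$. Call expert $k$ *active* if $p_k\ge2\gamma$. Define two distributions on experts:

$$\pi_k=\frac{(p_k-\gamma)\,1_{k\text{ active}}}{Z},\qquad q_k=\frac{p_k+\gamma}{1+K\gamma},$$

where $Z$ normalizes $\pi$. Note that

$$1\ge Z\ge1-2K\gamma\ge\tfrac34,\qquad p_k+\gamma\le Z\pi_k+3\gamma. \tag{1}$$

As $x$ varies, the first distribution defines a randomized router $\pi_t$.

**Algorithm 1 (Second-Opinion Deferral).** For $t=1,\dots,T$:

1. Receive $(x_t,y_t)$ and compute $p,\pi,q$ at $x_t$.
2. Draw an incumbent $I\sim\pi$ and, independently, a challenger $J\sim q$.
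3. If $I=J$ or $p_J=0$, end the round with no query.
4. Query $c_I$. If $c_I=1$, also query $c_J$.
5. If $c_I=1$ and $c_J=0$, transfer weight $\gamma$ from $I$ to $J$. That is, multiply the weights of routers choosing $I$ by $1-\gamma/p_I$, and those of routers choosing $J$ by $1+\gamma/p_J$.

Return $\bar\pi=\frac1T\sum_{t=1}^T\pi_t$.

The weights stay positive and sum to one. For comparison, the *one-query version* never queries $c_J$ and transfers whenever $c_I=1$. We analyze both versions together, with the following notation for $i\ne j$.

| Version | Transfer indicator $\phi_{ij}$ | $V(r)$ |
|---|---|---|
| two-query | $c_i(1-c_j)$ | $A(r)$ |
| one-query | $c_i$ | $(K-1)L(r)$ |

Put $a_k=\sum_{j\ne k}\phi_{kj}$. In both versions,

$$\phi_{ij}-\phi_{ji}=c_i-c_j,\qquad V(r)=\mathbb E[a_{r(x)}]. \tag{2}$$

## 4 Sampling Strategy and Generalization Guarantees

The distributions $\pi$ and $q$ are designed for the reciprocal of a router's weight. Receiving a transfer changes this reciprocal by the fraction $-\gamma/(p_k+\gamma)$, whose denominator cancels against $q_k$. Paying a transfer changes it by $\gamma/(p_k-\gamma)$, whose denominator cancels against $\pi_k$.

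**Lemma 1.** Fix the past and the current example. For $r\in\mathcal R$ and $k=r(x_t)$,

$$\mathbb E_{I,J}\Big[\frac{w_t(r)}{w_{t+1}(r)}\Big]-1\le\eta\big(c_k-\langle\pi,\mathbf c\rangle+4\gamma a_k\big).$$

**Theorem 2 (Generalization Bound).** For each $r\in\mathcal R$, with probability at least $1-\delta$, Algorithm 1 satisfies

$$L(\bar\pi)\le L(r)+4\gamma V(r)+\frac{\Lambda}{\eta T}.$$

The same bound holds for $\mathbb E L(\bar\pi)$ with $\log N$ in place of $\Lambda$. If $V(r)\le V$ and $\gamma=\min\{1/(8K),\sqrt{\Lambda/(4VT)}\}$, the bound on $L(\bar\pi)-L(r)$ is at most

$$4\sqrt{V\Lambda/T}+9K\Lambda/T.$$

The proofs are in Appendix B. The one-query version recovers the known first-order rate $\sqrt{KL^*\Lambda/T}$. The second query replaces $KL^*$ by $A(r^*)$.

## 5 Label Complexity

No query is made when the incumbent and the challenger coincide. A router with small loss must usually agree with $r^*$ wherever $r^*$ picks the only correct expert. Queries therefore occur on roughly a $U$-fraction of the examples.

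**Theorem 3 (Label Complexity Bound).** Let $r\in\mathcal R$ satisfy $V(r)\le V$ and $U(r)\le U$. Take $\gamma=\epsilon/(8(V+K\epsilon))$ and $T=\lceil2\Lambda/(\eta\epsilon)\rceil$. Then Algorithm 1 has $L(\bar\pi)\le L(r)+\epsilon$ with probability at least $1-\delta$. It reads $O((V+K\epsilon)\Lambda/\epsilon^2)$ examples, and its expected number of queries is

$$O\Big(\Big[\frac{(U+\epsilon)(V+K\epsilon)}{\epsilon^2}+\frac K\epsilon\Big]\Lambda\Big).$$

The last term pays for trying inactive challengers. It can be reduced by trying them only after a confident incumbent has failed.

**Theorem 4 (Improved Label Complexity Bound).** Under the same assumptions on $r$, Algorithm 2 of Appendix C has $L(\bar\pi)\le L(r)+\epsilon$ with probability at least $1-\delta$. It also has a one-query and a two-query version, and its expected number of queries is

$$O\Big(\Big[\frac{(U+\epsilon)(V+K\epsilon)}{\epsilon^2}+\frac1\epsilon\Big]\Lambda\Big).$$

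For example, suppose the label is hidden and expert $k$ always predicts class $k$. This is multiclass active learning with yes/no queries, where $A=U=L^*$. Theorem 4 gives the leading term $(L^*)^2\Lambda/\epsilon^2$ for every number of classes.

Our main result shows that the first term of Theorem 4 is optimal, for both versions.

**Theorem 5 (Minimax Label Complexity).** Let $N\ge K^3$, $0<8\epsilon\le U\le1$, $0\le A\le KU$ and $1/N\le\delta\le1/10$. Put

$$F(V)=\frac{U(V+K\epsilon)}{\epsilon^2}\log N .$$

There are universal constants $\kappa,C>0$ such that

$$\kappa F(KU)\le Q_1\le C\Big(F(KU)+\frac{\log N}{\epsilon}\Big),$$

$$\kappa F(A)\le Q_K\le Q_2\le C\Big(F(A)+\frac{\log N}{\epsilon}\Big).$$

Suppose instead that $K\ge4$ and that admissible distributions must also have at least one correct expert on every example. Then the second line is unchanged, and the first holds with $F(K\min\{A,U\})$ in place of $F(KU)$.

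The proof is in Appendix D. The extra assumption in the last part is the one DeSalvo et al. (2025) make in their label complexity analysis. Even under it, the second query saves a factor of order $K$ when $K\epsilon\le A\le U$ and $AU\ge\epsilon$.

A term of order $1/\epsilon$ is needed already in noise-free binary active learning (Dasgupta, 2005). We do not determine its exact logarithmic factor, which matters only when $U(A+K\epsilon)<\epsilon$.

## 6 Practical Implementation

A round of Algorithm 1 takes $O(N+K)$ operations and router evaluations. To apply $\bar\pi$, draw $t$ uniformly and sample from $\pi_t(x)$. Tuning requires an upper bound on $V(r^*)$, but no knowledge of $U$.

**Real-valued costs.** For costs in $[0,1]$, query both experts and transfer with probability $\phi_{IJ}=(c_I-c_J)_+$. Identity (2) still holds, so Theorem 2 holds with $V(r)=\mathbb E\sum_j(c_{r(x)}-c_j)_+$.

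**Infinite classes.** If $\mathbb P[r(x)\ne r'(x)]\le\epsilon$, then $L$ and $U$ differ by at most $\epsilon$ between $r$ and $r'$, and $V$ differs by at most $K\epsilon$. Running on an $\epsilon$-cover therefore preserves Theorems 3 and 4 up to constants, with $N$ the size of the cover.

**Unqueried examples.** The two-query version of Algorithm 2 may skip very many examples. Algorithm 1 has the same leading term and reads only the number of examples stated in Theorem 3.

## 7 Conclusion

Limiting a learner to one expert per example can cost a factor of $K$ in queries, or turn a $1/\epsilon$ rate into $1/\epsilon^2$. Two experts per example are enough for the minimax rate, up to the additive term in Theorem 5. Our learners return randomized routers and enumerate $\mathcal R$. It remains open whether the same rate is attainable with an output in $\mathcal R$, or with an optimization oracle in place of enumeration.

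## References

- Z. Allen-Zhu, S. Bubeck and Y. Li. Make the minority great again: First-order regret bound for contextual bandits. ICML, 2018.
- A. Beygelzimer, S. Dasgupta and J. Langford. Importance weighted active learning. ICML, 2009.
- R. Castro, F. Hellström and T. van Erven. Adaptive selective sampling for online prediction with experts. NeurIPS, 2023.
- Z. Chase, S. Ito and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. Preprint, 2025.
- S. Dasgupta. Coarse sample complexity bounds for active learning. NIPS, 2005.
- G. DeSalvo, C. Mohri, M. Mohri and Y. Zhong. Budgeted multiple-expert deferral. arXiv:2510.26706, 2025.
- M. Dudík, K. Hofmann, R. Schapire, A. Slivkins and M. Zoghi. Contextual dueling bandits. COLT, 2015.
- L. Erez, F. Chen, A. Cohen, T. Koren, Y. Mansour, S. Moran and A. Rakhlin. The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645, 2026.
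- D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
- P. Gajane, T. Urvoy and F. Clérot. A relative exponential weighing algorithm for adversarial utility-based dueling bandits. ICML, 2015.
- S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. NIPS, 2016.
- S. Hanneke. Agnostic active learning is always better than passive learning. NeurIPS, 2025.
- S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. NeurIPS, 2024.
- M. Kääriäinen. Active learning in the non-realizable case. ALT, 2006.
- A. Krishnamurthy, A. Agarwal, T.-K. Huang, H. Daumé III and J. Langford. Active learning for cost-sensitive classification. ICML, 2017.
- T. Marinov. Oracle-efficient first-order regret bounds for general agnostic contextual bandits. arXiv:2612.44162, 2026.
- E. Saad and G. Blanchard. Fast rates for prediction with limited expert advice. NeurIPS, 2021.
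- E. Saad, G. Blanchard and N. Verzelen. Covariance-adaptive best arm identification. NeurIPS, 2023.
- H. Seung, M. Opper and H. Sompolinsky. Query by committee. COLT, 1992.
- T. Thune and Y. Seldin. Adaptation to easy data in prediction with limited advice. NeurIPS, 2018.
- A. Wyner. The common information of two dependent random variables. IEEE Transactions on Information Theory, 1975.
- J. Zimmert and T. Marinov. PRODuctive bandits: Importance weighting no more. NeurIPS, 2024.

## Appendix A. Related Work

**Several observations per round.** Without contexts, extra observations are known to help. Thune and Seldin (2018) use a second observation to obtain regret that scales with the range of the losses, while retaining a factor $\sqrt K$. Gerchinovitz and Lattimore (2016) had ruled out such scaling for one observation. Our one-query lower bound uses their idea of noise shared by all arms. Saad and Blanchard (2021) separate one observation from two for strongly convex losses, and Saad et al. (2023) exploit covariances in best-arm identification.

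**Active learning.** Krishnamurthy et al. (2017) query individual costs under a well-specified regression model. Querying when two random hypotheses disagree is the principle of query by committee (Seung et al., 1992). Castro et al. (2023) use a related rule with exponential weights. In the binary case, the result of Hanneke (2025) is stronger than ours, since it covers VC classes with no logarithmic loss in the leading term.

**Techniques.** Paired weight updates appear in dueling bandits (Gajane et al., 2015); see Dudík et al. (2015) for the contextual problem. Suppressing low-weight actions is central to Allen-Zhu et al. (2018) and Marinov (2026). Zimmert and Marinov (2024) study linear multiplicative updates for bandits. Deriving high-probability bounds from a one-round moment inequality follows Foster et al. (2022).

Our lower bound confines the difficulty to a region of small mass, as in Kääriäinen (2006) and Beygelzimer et al. (2009). It hides one good block of experts among many, as in Ito (2024) and Chase et al. (2025). Lemma 8 is a soft-covering argument in the tradition of Wyner (1975). The proofs below rely on none of these results.

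## Appendix B. Proofs for Algorithm 1

### B.1 Proof of Lemma 1

The quantity $w_t(r)/w_{t+1}(r)-1$ equals $-\gamma/(p_k+\gamma)$ if $k$ receives a transfer. It equals $\gamma/(p_k-\gamma)$ if $k$ pays one, and zero otherwise.

Since $p_k\ge w_t(r)>0$, receipts contribute

$$-\sum_{i\ne k}\pi_iq_k\phi_{ik}\frac{\gamma}{p_k+\gamma}=-\eta\sum_{i\ne k}\pi_i\phi_{ik}. \tag{3}$$

An inactive expert never pays. If $k$ is active, then by (1) payments contribute at most

$$\sum_{j\ne k}\pi_kq_j\phi_{kj}\frac{\gamma}{p_k-\gamma}=\eta\sum_{j\ne k}\frac{p_j+\gamma}{Z}\phi_{kj}\le\eta\sum_{j\ne k}(\pi_j+4\gamma)\phi_{kj}.$$

In either case, (2) bounds the total by $\eta\sum_j\pi_j(c_k-c_j)+4\eta\gamma a_k$. ∎

### B.2 Lemma 6 and Proof

Let $\mathcal F_t$ denote the history through round $t$.

**Lemma 6.** Suppose that, for constants $\lambda>0$ and $\beta$ and for every $t$,

$$\mathbb E\big[w_t(r)/w_{t+1}(r)\mid\mathcal F_{t-1}\big]\le1-\lambda\big(L(\pi_t)-L(r)-\beta\big).$$

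Then $L(\bar\pi)\le L(r)+\beta+\Lambda/(\lambda T)$ with probability at least $1-\delta$. Also, $\mathbb EL(\bar\pi)\le L(r)+\beta+\log N/(\lambda T)$.

*Proof.* The variable $X_t=\lambda(L(\pi_t)-L(r)-\beta)$ is $\mathcal F_{t-1}$-measurable, and $1-X_t\le e^{-X_t}$. Hence $\exp(\sum_{i\le t}X_i)/w_{t+1}(r)$ is a nonnegative supermartingale with initial value at most $N$. Since $w_{T+1}(r)\le1$, we get $\mathbb E\exp(\sum_{t\le T}X_t)\le N$. Apply Markov's inequality for the first claim and Jensen's inequality for the second. ∎

### B.3 Proof of Theorem 2

Average Lemma 1 over the current example, and apply Lemma 6 with $\lambda=\eta$ and $\beta=4\gamma V(r)$. For the tuned step size, $4\gamma V\le2\sqrt{V\Lambda/T}$ and $1/\eta=1/\gamma+K\le9K+2\sqrt{VT/\Lambda}$. ∎

### B.4 Proof of Theorem 3

The step size satisfies $\gamma\le1/(8K)$ and $4\gamma V\le\epsilon/2$. Theorem 2 gives the accuracy claim, and also

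$$\mathbb EL(\bar\pi)\le L(r)+\epsilon\le U+\epsilon.$$

Let $k=r(x_t)$ and $d_t=1-\pi_k$. If $k$ is the only correct expert, then $d_t=\langle\pi,\mathbf c\rangle$. Otherwise $d_t\le1$. Thus $\mathbb E[d_t\mid\mathcal F_{t-1}]\le L(\pi_t)+U$, and

$$\sum_{t=1}^T\mathbb E\,d_t\le T(2U+\epsilon). \tag{4}$$

By (1), $q_k\ge Z\pi_k/(1+K\gamma)\ge\pi_k-3K\gamma$. The probability that $I\ne J$ is therefore at most

$$(1-\pi_k)+(1-q_k)\le2d_t+3K\gamma.$$

A round uses at most two queries, so the expected total is at most $T(8U+4\epsilon+6K\gamma)$. Substituting $T=O(\Lambda/(\gamma\epsilon))$ completes the proof. ∎

## Appendix C. Improved Label Complexity Bounds

### C.1 Algorithm Overview

Two inputs lie in the same *cell* if each router in $\mathcal R$ makes the same choice on both. There are finitely many cells, and $p,\pi,q$ depend on $x_t$ only through its cell. That cell almost surely has positive probability. The learner can therefore obtain fresh examples from it by skipping all others.

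Call an expert $h$ *dominant* if $\pi_h>1/2$. There is at most one such expert. Let $D$ be the set of inactive experts $j$ with $p_j>0$.

**Algorithm 2.** In each round, receive $(x_t,y_t)$, compute $p,\pi,q$, and choose one of the following steps by a fair coin.

- **Duel.** Run steps 2–5 of Algorithm 1. Cancel the round, with no query, if $I$ is dominant and $J$ is inactive.
- **Sweep.** If there is a dominant expert $h$, query $c_h$ with probability $6\gamma$. If this query returns $1$, form a set $S\subseteq D$ as described below. Multiply the weights of routers choosing $h$ by $1-\gamma|S|/p_h$. For each $j\in S$, multiply the weights of routers choosing $j$ by $1+\gamma/p_j$.

After $T$ rounds, return $\bar\pi$.

The one-query version takes $S=D$. The two-query version runs a *race* for each $j\in D$. It queries $h$ and $j$ on fresh examples from the cell until at least one of them is wrong. It puts $j$ in $S$ if $j$ is correct on that last example. A race starts only after an error of $h$ has been observed in the cell, so it ends almost surely.

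By (1), $p_h\ge Z/2\ge3/8$, while $\gamma|S|\le1/8$. Hence

$$p_h-\gamma|S|\ge1/4. \tag{5}$$

In particular, the weights remain a positive probability vector.

### C.2 Proof of Theorem 4

Condition on the past and on the cell of $x_t$. Write $\bar c,\bar\phi,\bar a$ for the conditional expectations of $c,\phi,a$, and let $k=r(x_t)$.

**Sweep probabilities.** Suppose $h$ is dominant. For $j\in D$, let $\rho_j$ be the probability that $j\in S$ given that the coin selects a sweep. Here $S=\emptyset$ if no set is formed. We claim that

$$3\gamma(\bar c_h-\bar c_j)_+\le\rho_j\le6\gamma\bar\phi_{hj}. \tag{6}$$

This is immediate if $\bar c_h=0$. It is also immediate in the one-query version, where $\rho_j=6\gamma\bar c_h$.

In the two-query version, let $\omega_j$ be the conditional probability that both $h$ and $j$ are correct. Then $1-\omega_j=\bar c_h+\bar\phi_{jh}$, so

$$\rho_j=6\gamma\,\bar c_h\,\frac{\bar\phi_{hj}}{\bar c_h+\bar\phi_{jh}}\le6\gamma\bar\phi_{hj}.$$

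If $\bar c_j<\bar c_h$, then $\bar\phi_{jh}\le\bar c_h$ and $\bar\phi_{hj}\ge\bar c_h-\bar c_j$. This gives the lower bound in (6).

**Accuracy.** Define the *drift* of a step as the conditional expectation of $w_t(r)/w_{t+1}(r)-1$ under that step. We show that the duel drift and the sweep drift sum to at most

$$\eta\big(\bar c_k-\langle\pi,\bar{\mathbf c}\rangle+31\gamma\bar a_k\big). \tag{7}$$

*Case 1: no expert is dominant, or $k$ is active and not dominant.* No cancelled duel involves $k$, and a sweep does not change $w_t(r)$. Lemma 1 gives (7).

*Case 2: $k=h$ is dominant.* Cancellation only removes payments by $k$, so Lemma 1 still bounds the duel drift. By (5) and (6), the sweep drift is

$$\mathbb E\frac{\gamma|S|}{p_h-\gamma|S|}\le4\gamma\sum_{j\in D}\rho_j\le24\gamma^2\bar a_h\le27\eta\gamma\bar a_h.$$

The last step uses $\gamma\le9\eta/8$. Adding the two bounds gives (7).

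*Case 3: $h$ is dominant and $k$ is inactive.* Here $k\in D$ and $k$ never pays. By (3) and (2), the duel drift is

$$-\eta\sum_{i\ne h,k}\pi_i\bar\phi_{ik}\le\eta\sum_{i\ne h}\pi_i(\bar c_k-\bar c_i).$$

Since $p_k<2\gamma$, (6) shows that the sweep drift is

$$-\rho_k\frac{\gamma}{p_k+\gamma}\le-\frac{\rho_k}{3}\le-\gamma(\bar c_h-\bar c_k)_+\le\eta\pi_h(\bar c_k-\bar c_h).$$

Adding the two bounds again gives (7).

Averaging over the coin and the cell, Lemma 6 applies with $\lambda=\eta/2$ and $\beta=31\gamma V$. Choose

$$\gamma=\frac{\epsilon}{62(V+K\epsilon)},\qquad T=\Big\lceil\frac{4\Lambda}{\eta\epsilon}\Big\rceil .$$

Then $L(\bar\pi)\le L(r)+\epsilon$ holds with probability at least $1-\delta$ and in expectation. Consequently (4) holds for Algorithm 2 as well.

**Queries in a duel.** A query requires one of two events.

- The challenger is active and differs from $I$. For active $j$, we have $q_j\le3(p_j-\gamma)\le3\pi_j$. This event therefore has probability at most $3\sum_j\pi_j(1-\pi_j)\le6d_t$.
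- The incumbent is not dominant. This has probability $d_t$ if $k$ is dominant. Otherwise $d_t\ge1/2$. In both cases the probability is at most $2d_t$.

A duel thus uses at most $16d_t$ queries in expectation.

**Queries in a sweep.** Let $\bar U$ be the conditional probability that $k$ is not the only correct expert. The one-query version uses at most $6\gamma$ queries in expectation. In the two-query version, race $j$ starts with probability $6\gamma\bar c_h$ and uses $2/(1-\omega_j)$ queries in expectation. If $\bar c_h>0$, then $\bar c_h\le1-\omega_j$ gives

$$\frac{\bar c_h}{1-\omega_j}=\bar c_h+\omega_j\frac{\bar c_h}{1-\omega_j}\le\bar c_h+\omega_j\le\bar U+2d_t.$$

For the last inequality, note that $\bar c_h+\omega_j$ is at most the probability that $h$ is not the only correct expert. That probability is $\bar U$ if $h=k$, and $2d_t>1$ if $h\ne k$. A sweep therefore uses at most

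$$6\gamma+12K\gamma(\bar U+2d_t)\le6\gamma+\tfrac32(\bar U+2d_t)$$

queries in expectation.

Averaging over the coin, a round uses at most $10d_t+\bar U+3\gamma$ queries in expectation. By (4), the expected total is at most $T(21U+10\epsilon+3\gamma)$. Substituting $T=O(\Lambda/(\gamma\epsilon))$ proves the theorem. ∎

## Appendix D. Lower Bounds

### D.1 Construction

Fix an integer $s$ with $K/5\le s\le K/2$, and numbers $0<\Delta\le v\le1/2$. Index $2s$ of the experts by pairs $(b,z)\in[s]\times\{\pm1\}$. The remaining experts are *spare*.

The label is constant. The input is $0$ with probability $1-U$, and otherwise uniform on $[m]$. At input $0$, expert $(1,+1)$ is the only correct one, and every router chooses it.

An instance is specified by a sign matrix $\sigma\in\{\pm1\}^{s\times m}$. At input $x\in[m]$, the paired experts err independently, with

$$\mathbb P[c_{(b,z)}=1\mid x]=v-\Delta z\sigma_{b,x}.$$

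The vector of spare costs is independent of the paired costs, and its law does not depend on $\sigma$. Each spare expert errs with probability at least $1/2$.

For $u\in\{\pm1\}^m$, define the router $r_{b,u}(x)=(b,u_x)$ on $[m]$. The class $\mathcal R$ will consist of routers of this form. Call $\sigma$ *planted* if $r^*=r_{b,\sigma_b}\in\mathcal R$ for some row $\sigma_b$. This router always selects an expert of smallest error probability. Hence it is optimal, and

$$L(r^*)=U(v-\Delta),\qquad U(r^*)\le U.$$

For the learner's output $\pi$, define

$$G=\frac1m\sum_{x=1}^m\sum_{b,z}\pi_{(b,z)}(x)\,z\,\sigma_{b,x}\in[-1,1].$$

Spare experts err with probability at least $v$. On a planted instance we therefore have

$$L(\pi)-L(r^*)\ge U\Delta(1-G). \tag{8}$$

### D.2 Two Lemmas

Let $\mathbb P_0$ be the law of the experiment when $\sigma$ is uniformly random. The *transcript* consists of the inputs, the learner's randomness, its queries and their answers. Each new answer depends on at most one entry of $\sigma$, so the likelihood factorizes. Under $\mathbb P_0$, the entries are thus independent given the transcript. Let $\theta_{b,x}$ be their posterior means. Norms below are Euclidean.

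**Lemma 7.** If the learner makes at most $n$ queries, then $\mathbb E_0\|\theta\|^2\le8n\Delta^2/v$. Moreover,

$$\mathbb E_0G\le\sqrt{\mathbb E_0\|\theta\|^2/m},\qquad \mathbb E_0G^2\le(\mathbb E_0\|\theta\|^2+1)/m.$$

The last bound also holds for the sum $G_{-b}$ obtained by omitting block $b$ from $G$.

*Proof.* The posterior means form a martingale starting at zero, and each query changes at most one of them. Consider a query to $(b,z)$ at $x$, with current posterior mean $\vartheta$. If $|\vartheta|=1$, nothing changes. Otherwise the answer $c$ has mean $\mu=v-\Delta z\vartheta$. Since $\Delta\le v\le1-v$, we have $\mu(1-\mu)\ge v(1-v)(1-|\vartheta|)^2$. As $c$ is binary, the increment of $\vartheta$ has conditional variance

$$\frac{\operatorname{Cov}(\sigma_{b,x},c)^2}{\operatorname{Var}(c)}=\frac{\Delta^2(1-\vartheta^2)^2}{\mu(1-\mu)}\le\frac{8\Delta^2}{v}.$$

Summing over queries proves the first claim.

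Given the transcript, $G$ is an average of $m$ independent variables in $[-1,1]$. The one indexed by $x$ has mean at most $\max_b|\theta_{b,x}|$ in absolute value. By Cauchy–Schwarz, the conditional mean of $G$ is at most $\|\theta\|/\sqrt m$ in absolute value. Its conditional variance is at most $1/m$. This proves the other two bounds, and the same argument applies to $G_{-b}$. ∎

**Lemma 8.** Let $\tau>0$ and $M>8e^{\tau+2}m\log(2m+1)$. There are $u^1,\dots,u^M\in\{\pm1\}^m$ such that

$$\Psi(\xi):=\frac1M\sum_{i=1}^M\prod_{x=1}^m(1+\xi_xu^i_x)\ge\frac12$$

for every $\xi\in[-1,1]^m$ with $\|\xi\|^2\le\tau$.

*Proof.* Draw the $u^i$ independently and uniformly. Fix $\xi\in[-1,1]^m$ with $\|\xi\|^2\le\tau+2$. Each product $Y$ is nonnegative, with $\mathbb EY=1$ and $\mathbb EY^2\le e^{\tau+2}$. For $\lambda>0$, it follows that

$$\mathbb Ee^{-\lambda Y}\le\exp(-\lambda+\lambda^2e^{\tau+2}/2).$$

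Chernoff's bound with $\lambda=e^{-\tau-2}/2$ gives $\mathbb P[\Psi(\xi)<1/2]\le\exp(-M/(8e^{\tau+2}))$.

At most $(2m+1)^m$ such points $\xi$ have all coordinates in $\frac1m\mathbb Z$. By a union bound, some choice of the $u^i$ gives $\Psi\ge1/2$ at all of them.

Now let $\|\xi\|^2\le\tau$. Round each coordinate to an adjacent multiple of $1/m$, independently and without bias. The rounded vector $\tilde\xi$ always satisfies $\|\tilde\xi\|^2\le\tau+2$. Since $\Psi$ is multilinear, $\Psi(\xi)=\mathbb E\Psi(\tilde\xi)\ge1/2$. ∎

### D.3 Proposition 9 and Proof

**Proposition 9.** There is a universal $\kappa_0>0$ with the following property. For $N\ge K^3$, one can choose $m$ and $\mathcal R$, with $|\mathcal R|\le N$, so that every learner that reads boundedly many examples and makes at most

$$n=\kappa_0Kv\log N/\Delta^2$$

queries has $\mathbb P[G<1/2]\ge1/4$ on some planted instance.

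*Proof.* Let $s_0\ge64$ be a sufficiently large universal constant.

*Case $s<s_0$.* Take $m=\lfloor\log_2N\rfloor$ and $\mathcal R=\{r_{1,u}:u\in\{\pm1\}^m\}$. Every $\sigma$ is planted. Since $K<5s_0$, Lemma 7 gives $\mathbb E_0\|\theta\|^2\le m/64$ for small enough $\kappa_0$. Hence $\mathbb E_0G\le1/8$. Markov's inequality applied to $1+G$ gives $\mathbb P_0[G\ge1/2]\le3/4$, and the claim follows by averaging.

*Case $s\ge s_0$.* Set

$$M=\lfloor N/s\rfloor,\qquad\tau=\tfrac14\log M,\qquad m=\lceil16s\tau\rceil.$$

We have $M\ge N/K\ge\max\{K^2,N^{2/3}\}$. In particular $s\le\sqrt M$, so

$$8e^{\tau+2}m\log(2m+1)=O(M^{3/4}\log^2M).$$

For large $s_0$, Lemma 8 therefore applies, and $s\tau\ge16$. Take $\mathcal R=\{r_{b,u^i}:b\in[s],\,i\in[M]\}$. For small enough $\kappa_0$, Lemma 7 gives $\mathbb E_0\|\theta\|^2\le s\tau/16$.

Let $H_b=\frac1m\sum_{x\in[m]}\sum_z\pi_{(b,z)}(x)$ be the mass that the output puts on block $b$, so that $\sum_bH_b\le1$. Define the event

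$$E_b=\big\{\|\theta_b\|^2\le\tau,\ \ H_b\le\tfrac14,\ \ G_{-b}<\tfrac14\big\}.$$

On $E_b$ we have $G\le G_{-b}+H_b<1/2$. For a uniformly random $b$, the three conditions fail under $\mathbb P_0$ with probabilities at most

$$\frac1{16},\qquad\frac4s\le\frac1{16},\qquad\frac{s\tau+16}{m}\le\frac18,$$

respectively, by Markov's inequality and Lemma 7. Some $b$ therefore has $\mathbb P_0(E_b)\ge3/4$.

Let $\mathbb P_b$ be the law of the experiment when $\sigma_b=u^i$ for a uniform $i\in[M]$, with the other rows independent and uniform. It is a mixture of planted instances. Its density with respect to $\mathbb P_0$ is

$$\frac{2^m}M\sum_i1_{\sigma_b=u^i}.$$

By posterior independence, the conditional expectation of this density under $\mathbb P_0$, given the transcript and the other rows, is $\Psi(\theta_b)$. The event $E_b$ is determined by the transcript and those rows. Lemma 8 now gives

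$$\mathbb P_b[G<1/2]\ge\mathbb P_b(E_b)=\mathbb E_0\big[1_{E_b}\Psi(\theta_b)\big]\ge3/8.$$

The claim follows by averaging. ∎

### D.4 Proof of Theorem 5

**Upper bounds.** Apply Theorem 4 to $r^*$, using $\Lambda\le2\log N$ and $\epsilon\le U$. For two queries, take $V=A$. For one query, take $V=KU$. If some expert is always correct, then $L(r^*)\le A(r^*)$, so the one-query version may take $V=K\min\{A,U\}$.

**Reduction to Proposition 9.** Set $\Delta=2\epsilon/U\le1/4$. By (8), $G<1/2$ implies excess loss greater than $\epsilon$.

Suppose a learner fails with probability at most $1/10$ on every planted instance, and makes at most $Q$ queries in expectation on each. Stop it before it exceeds $8Q$ queries. This adds at most $1/8$ to its failure probability. There are finitely many planted instances, so a large enough cap on the number of examples adds at most $1/100$ on each. The total is less than $1/4$. Proposition 9 therefore implies

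$$8Q\ge\frac{\kappa_0Kv\log N}{\Delta^2}=\frac{\kappa_0KvU^2\log N}{4\epsilon^2}. \tag{9}$$

It remains to choose $v$ and the spare experts so that the instances are admissible. For the first part of the theorem, take $s=\lfloor K/2\rfloor$ and let any spare expert always be wrong.

**Any number of queries per example.** Take $v=\Delta+A/(4KU)\le1/2$. Then $A(r^*)\le KL(r^*)=A/4$, so every planted instance is admissible. Inequality (9) gives $Q_K=\Omega(F(A))$.

**One query per example.** Keep the error probabilities, but couple the paired experts. On each example, draw a single uniform $\zeta\in[0,1]$, and let an expert err exactly when $\zeta$ is below its error probability.

A learner that sees one cost per example has the same transcript distribution as before. The loss of every router is also unchanged. Thus (9) applies to the coupled instances. On these instances, every paired expert errs whenever $r^*$ does, so $A(r^*)=0$. Taking $v=1/2$ gives $Q_1=\Omega(F(KU))$.

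**At least one correct expert.** For $K\ge4$, take $s=\lfloor K/2\rfloor-1\ge K/5$. On each example with input in $[m]$, an independent fair coin makes exactly one of two spare experts correct. A third spare expert, if present, is always wrong.

The argument for $Q_K$ is unchanged. On the coupled instances, exactly one expert is correct whenever $r^*$ errs. Hence $A(r^*)=L(r^*)=U(v-\Delta)$. The choice $v=\Delta+\min\{A,U\}/(4U)\le1/2$ is therefore admissible, and (9) gives $Q_1=\Omega(F(K\min\{A,U\}))$. ∎
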